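# Sharp Error Analysis of ERM Algorithms with Unbounded and Non-Identical Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie and Wang gave a learning rate for least squares ERM when the outputs are unbounded and the sampling distributions converge polynomially in the dual of a Hölder space. We determine the minimax rate of their model up to constant factors. It has four regimes, and it can be polynomially slower than both the i.i.d. rate and the drift itself. It is attained by ERM over functions clipped to a band around a coarse Hölder function. For the original algorithm we also prove a strictly faster rate for all values of the parameters, which is sharp when the capacity exponent is less than 2.

**Keywords:** Learning Theory, ERM, Non-Identical Sampling, Unbounded Sampling, Minimax Rate

## 1. Introduction

Regression asks us to predict an output $y\in Y=\mathbb R$ from an input $x$ in a compact metric space $X$, whose distance we write as $|x-x'|$. Predictions are tested against a distribution $\rho$ on $X\times Y$, with marginal $\rho_X$ and conditional distributions $\rho(\cdot|x)$. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ is smallest at the regression function $f_\rho(x)=\int y\,d\rho(y|x)$, and

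$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2. \tag{1}$$

Here $\|\cdot\|_\nu$ is the norm of $L^2_\nu$, and $\|\cdot\|_\rho$ abbreviates $\|\cdot\|_{\rho_X}$.

We observe $m\ge2$ independent samples $z_i=(x_i,y_i)$, where $z_i$ has its own distribution $\rho^{(i)}$. For $I\subset\{1,\dots,m\}$ and a compact hypothesis space $\mathcal H\subset C(X)$, the empirical risk minimization (ERM) algorithm returns

$$f_{\mathbf z}\in\arg\min_{f\in\mathcal H}\mathcal E_I(f),\qquad \mathcal E_I(f)=\frac1{|I|}\sum_{i\in I}(f(x_i)-y_i)^2 .$$

We use the model of Nie and Wang [1], which combines the non-identical sampling of [2] [3] with the moment condition of [4]. Fix $0<s\le1$ and $b>0$, and put

$$|f|_s=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^s},\qquad \|f\|_{C^s}=\|f\|_\infty+|f|_s .$$

For all $i$, all $x\in X$ and all integers $\ell\ge2$, assume

$$\Big|\int f\,d\rho_X^{(i)}-\int f\,d\rho_X\Big|\le C_bi^{-b}\|f\|_{C^s},\qquad f\in C^s(X), \tag{2}$$

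$$\Big|\int g\,d\rho^{(i)}(\cdot|x)-\int g\,d\rho(\cdot|x)\Big|\le C_bi^{-b}\|g\|_{C^s},\qquad g\in C^s(Y), \tag{3}$$

$$\int|y|^\ell d\rho(y|x)\le C\ell!M^\ell,\qquad \int|y|^\ell d\rho^{(i)}(y|x)\le C\ell!M^\ell . \tag{4}$$

**Example 1.** Condition (2) holds if $x_i$ is a draw from $\rho_X$ displaced by at most $i^{-b/s}$. It also holds if the draw is replaced by an arbitrary point with probability $i^{-b}$. Both kinds of drift appear in our lower bounds.

**Definition 1.** *The covering number $\mathcal N(\mathcal F,\eta)$ is the least number of closed balls of $C(X)$ with radius $\eta$ that cover $\mathcal F$. An $\eta$-net of $\mathcal F$ is a subset of $\mathcal F$ whose closed $\eta$-balls cover $\mathcal F$.*

Let $H\subset C(X)$ be a Banach space. Let $B_R$ be the closure in $C(X)$ of $\{\|f\|_H\le R\}$; the closure only ensures that minimizers exist. Assume that, for some $r>0$,

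$$\log\mathcal N(B_1,\eta)\le C_r\eta^{-r},\qquad\eta>0, \tag{5}$$

$$\|f_\rho\|_{C^s}\le C_s,\qquad \|f\|_{C^s}\le C_s\|f\|_H\quad(f\in H). \tag{6}$$

In [1] the Hölder bound is written without the factor $\|f\|_H$, which is needed if $H$ is to contain a non-constant function. With or without that factor, the hypotheses of [1] imply (6).

**Definition 2.** *Let $K(f,t)=\inf_{h\in H}\{\|f-h\|_\rho+t\|h\|_H\}$. The norm of the interpolation space $(L^2_{\rho_X},H)_{\theta,\infty}$ is $\|f\|_{\theta,\infty}=\sup_{t>0}t^{-\theta}K(f,t)$.*

The last hypothesis of [1] is that, for some $0<\theta<1$,

$$\|f_\rho\|_{\theta,\infty}\le C_\theta. \tag{7}$$

As in [5], taking $t=(2C_\theta/R)^{1/(1-\theta)}$ gives, for each $R>0$, a function $h_R\in B_R$ with

$$\|h_R-f_\rho\|_\rho\le(2C_\theta)^{1/(1-\theta)}R^{-\theta/(1-\theta)}. \tag{8}$$

The optimal rate also depends on the dimension of $X$. We put $\tau=s/d$ if

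$$X\text{ can be covered by }C_dt^{-d}\text{ sets of diameter at most }t,\quad 0<t\le1, \tag{9}$$

as is the case for $X\subset\mathbb R^d$. When (9) is not assumed, we put $\tau=0$. Define

$$\alpha_0=\frac{2\tau}{2\tau+1},\qquad\alpha_1=\frac{2\theta}{2\theta+r},\qquad\alpha_2=\frac{2\theta(b+\tau)}{1+\theta+2\theta\tau},$$

$$\kappa=\min\big\{b,\ \max\{\alpha_0,\alpha_1\},\ \max\{\alpha_0,\alpha_2\}\big\}\in(0,1). \tag{10}$$

**Definition 3.** *Let $\pi_a$ be the projection of $\mathbb R$ onto $[-a,a]$. For $R\ge0$, $\eta>0$ and $0<a\le C_s$, let $G_a$ be a smallest $a$-net of the compact set $G=\{g:\|g\|_{C^s}\le C_s\}$, and let $B_{R,\eta}$ be a smallest $\eta$-net of $B_R$. The band-clipped hypothesis space is*

$$\mathcal H(R,\eta,a)=\{g+\pi_a(h-g):\ g\in G_a,\ h\in B_{R,\eta}\}.$$

Our main result consists of the next two theorems.

**Theorem 1.** *Assume (2)–(7). Let $\varepsilon=m^{-\kappa/2}$, $I=\{i:m/2<i\le m\}$ and*

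$$\mathcal H=\begin{cases}\mathcal H(0,\ \varepsilon,\ C_s\varepsilon),&\kappa\le\alpha_0,\\ \mathcal H\big(\varepsilon^{1-1/\theta},\ \varepsilon,\ C_s(m\varepsilon^2)^{-\tau}\big),&\kappa>\alpha_0.\end{cases} \tag{11}$$

*For $0<\delta<1$, with confidence at least $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\tilde C\,m^{-\kappa}\log\frac4\delta ,$$

*where $\tilde C$ depends only on the exponents and constants in the assumptions. In particular, on every compact metric space the bound holds with*

$$\kappa=\min\Big\{\frac{2\theta}{2\theta+r},\ \frac{2\theta b}{1+\theta}\Big\}.$$

**Theorem 2.** *Let $X=[0,1]^d$ with the maximum metric, $0<s\le1$, $r>0$ and $\tau=s/d$. There is a Banach space $H$ satisfying (5) with the following property. For all $\theta,b,m$ and every learning algorithm $\mathbf z\mapsto\hat f$, there are distributions satisfying (2)–(7), with $C_b=M=1$, $C=9$, $C_s=5$ and $C_\theta=24$, such that*

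$$\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f_\rho)\big]\ge\tfrac12\exp(-2^{d+1})\,m^{-\kappa}.$$

Integrating the tail bound of Theorem 1 shows that $m^{-\kappa}$ is the minimax rate, in the worst case over $H$. Letting $d\to\infty$ shows that the dimension-free exponent is optimal too.

The algorithm of [1] uses all the samples and $\mathcal H=B_R$. For it we have the following result.

**Theorem 3.** *Let $I=\{1,\dots,m\}$, $\mathcal H=B_R$, $v_b(m)=\frac1m\sum_{i=1}^mi^{-b}$, and*

$$\chi(m)=\begin{cases}m^{-\alpha_1},&r<2,\\ (m^{-1/2}\log m)^{2\theta/(1+\theta)},&r=2,\\ m^{-2\theta/(r+r\theta)},&r>2.\end{cases}$$

*(a) Assume (2)–(7), and take $\varepsilon^2=\max\{\chi(m),v_b(m)^\theta\}$ and $R=\varepsilon^{1-1/\theta}$. With confidence at least $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le\tilde C\max\{\chi(m),v_b(m)^\theta\}\log\frac4\delta .$$

*(b) Let $X=[0,1]$ and $H=\{x\mapsto cx\}$ with norm $|c|$. For each $m$ there are distributions satisfying (2)–(7), with constants independent of $m$, such that with probability at least $1/8$ we have $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\ge v_b(m)^\theta/64$ for all $R$ simultaneously.*

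**Remark 1.** For $r<2$, part (a) is sharp under its assumptions. The term $v_b(m)^\theta$ is necessary by (b), and $m^{-\alpha_1}$ is necessary by Theorem 2 with $d\ge sr/\theta$. Part (b) also shows that no choice of radius, even a data-dependent one, attains the rate of Theorem 1 when $\theta\min\{b,1\}<\alpha_1$.

We now compare with earlier rates. For every value of its auxiliary integer $p$, Theorem 1 of [1] gives an exponent of at most $\kappa_0$ below. Apart from logarithms, Theorem 3 gives $\kappa_1$:

$$\kappa_0=\frac{2\theta}{2+r-r\theta}\min\Big\{b,\frac1{1+r}\Big\},\qquad \kappa_1=\min\Big\{\theta b,\ \theta,\ \frac{2\theta}{r+\theta\max\{2,r\}}\Big\}.$$

We have $\kappa_0<\kappa_1\le\kappa$ for all parameters. The first inequality follows from $2+r-r\theta>2$ and $2+2r>r+\theta\max\{2,r\}$. The second holds because $\alpha_2$ lies between $2\theta b/(1+\theta)$ and $1$.

For instance, take $d=2$, $s=r=1/2$ and $\theta=1/4$. Then $\kappa_0=\frac4{19}\min\{b,\frac23\}$ and $\kappa_1=\frac14\min\{b,1\}$, while the minimax exponent is:

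| $b$ | $(0,\frac13]$ | $[\frac13,\frac23]$ | $[\frac23,\frac98]$ | $[\frac98,\infty)$ |
|---|---|---|---|---|
| $\kappa$ | $b$ | $\frac13$ | $\frac{4b+1}{11}$ | $\frac12$ |

For $1/3<b<9/8$ the minimax error is polynomially larger than $m^{-1/2}+m^{-b}$, the sum of the i.i.d. rate and the drift.

Upper bounds for kernel algorithms under drift in the dual of a Hölder space appear in [2] [3] [6] [7]. We know of no earlier lower bound that involves the drift in this model. Brock and Nagler [8] obtain fast rates for weighted ERM when the $L^2$ norms of the different marginals are comparable on the hypothesis space, which (2) does not imply. Liu et al. [9] bound the cost of a 1-Wasserstein shift by its size times the Lipschitz constant of the loss.

The exponents $\alpha_0$ and $\alpha_1$ are known for i.i.d. samples. The first is Stone's [10]. The second was obtained for clipped kernel regression by Steinwart, Hush and Scovel [11]; see [12] for ERM over balls of a reproducing kernel Hilbert space and [13] for general entropy bounds. Clipping at a constant level comes from this literature. The new ingredients here are the clipping to a narrow variable band, the resulting exponent $\alpha_2$, and the matching lower bound.

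Throughout, $A\lesssim B$ means $A\le cB$, where $c$ depends only on the exponents and constants in the assumptions. Minimizers are taken to be measurable.

## 2. Error Decomposition

For an index set $I$ of size $n$, write

$$\nu=\frac1n\sum_{i\in I}\rho_X^{(i)},\qquad\Delta=\frac1n\sum_{i\in I}i^{-b},\qquad f^{(i)}(x)=\int y\,d\rho^{(i)}(y|x).$$

In Theorem 1 we have $n\ge m/2$ and $\Delta\le2^bm^{-b}$. In Theorem 3 we have $\Delta=v_b(m)$.

Given $f$, put $u=f-f_\rho$ and $\zeta_i=u(x_i)\big(f(x_i)+f_\rho(x_i)-2y_i\big)$. Then

$$\mathcal E_I(f)-\mathcal E_I(f_\rho)=\|u\|_\nu^2+D(f)+S(f), \tag{12}$$

where

$$D(f)=-\frac2n\sum_{i\in I}\int u\,(f^{(i)}-f_\rho)\,d\rho_X^{(i)},\qquad S(f)=\frac1n\sum_{i\in I}(\zeta_i-\mathbb E\zeta_i).$$

The drift errors are $D(f)$ and the cost of replacing $\|u\|_\nu$ by $\|u\|_\rho$. The sample error is $S(f)$.

Functions in $B_R$ can be large, so for Theorem 3 we first localize by convexity, as in [14]. Let $I=\{1,\dots,m\}$ and $\|u\|_{\mathbf x}^2=\frac1m\sum_iu(x_i)^2$. For $\lambda>0$ put $U=\{u\in B_{2R}:\|u\|_\nu\le\lambda\}$ and

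$$S_1=\sup_{u\in U}\big|\|u\|_{\mathbf x}^2-\|u\|_\nu^2\big|,\qquad S_2=\sup_{u\in U}\Big|\frac1m\sum_iu(x_i)\big(y_i-f^{(i)}(x_i)\big)\Big|,$$

$$S_3=\frac1m\sum_i\big(f^{(i)}(x_i)-h_R(x_i)\big)^2 .$$

**Lemma 1.** *If $S_1+4S_2+4S_3<\lambda^2$, then ERM over $B_R$ satisfies $\|f_{\mathbf z}-h_R\|_\nu\le\lambda$.*

*Proof.* Otherwise $u=\lambda(f_{\mathbf z}-h_R)/\|f_{\mathbf z}-h_R\|_\nu$ belongs to $U$, and $\mathcal E_I(h_R+u)\le\mathcal E_I(h_R)$ by convexity. Expanding the squares gives

$$\|u\|_{\mathbf x}^2\le2S_2+2\|u\|_{\mathbf x}\sqrt{S_3}\le2S_2+\tfrac12\|u\|_{\mathbf x}^2+2S_3 .$$

Hence $\lambda^2=\|u\|_\nu^2\le S_1+4S_2+4S_3$, a contradiction. ∎

## 3. Drift Errors

If a factor 2 is allowed, the marginal drift is controlled by the Hölder norm of order $s/2$. This norm can be small for a steep function of small amplitude, since

$$|u|_{s/2}^2\le2\|u\|_\infty|u|_s,\qquad\text{and hence}\qquad\|u\|_{C^{s/2}}\le2\|u\|_{C^s}. \tag{13}$$

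The proof uses the infimal convolution familiar from Kantorovich duality.

**Proposition 1.** *For $u\in C^{s/2}(X)$,*

$$\|u\|_\rho^2\le2\|u\|_\nu^2+2C_b\Delta\|u\|_{C^{s/2}}^2 ,$$

*and the same holds with $\rho_X$ and $\nu$ exchanged.*

*Proof.* Define

$$F(x)=2\inf_{x'\in X}\big\{u(x')^2+|u|_{s/2}^2\,|x-x'|^s\big\}.$$

The choice $x'=x$ gives $F\le2u^2$. The inequality $u(x)^2\le2u(x')^2+2(u(x)-u(x'))^2$ gives $u^2\le F$. Since $|x-x'|^s$ is a metric, $|F|_s\le2|u|_{s/2}^2$, and so $\|F\|_{C^s}\le2\|u\|_{C^{s/2}}^2$. By (2),

$$\|u\|_\rho^2\le\int F\,d\rho_X\le\int F\,d\nu+C_b\Delta\|F\|_{C^s}\le2\|u\|_\nu^2+2C_b\Delta\|u\|_{C^{s/2}}^2 .$$

The argument is symmetric in the two measures. ∎

The conditional drift will enter only through its square, so one truncation suffices.

**Proposition 2.** *For all $i$, $\|f^{(i)}-f_\rho\|_\infty\le(3C_b+4CM^2)\,i^{-b/2}$.*

*Proof.* For $T\ge1$ we have $\|\pi_T\|_{C^s}\le T+(2T)^{1-s}\le3T$ and $|y-\pi_T(y)|\le y^2/T$. By (3), and by (4) with $\ell=2$,

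$$|f^{(i)}(x)-f_\rho(x)|\le3TC_bi^{-b}+4CM^2/T .$$

Take $T=i^{b/2}$. ∎

## 4. Sample Error Estimate

We use Bernstein's inequality in the following form [15, Theorem 2.10]. If independent variables $\zeta_i$ satisfy $\sum_i\mathbb E|\zeta_i|^\ell\le\frac12\ell!\,vc^{\ell-2}$ for all integers $\ell\ge2$, then $|\sum_i(\zeta_i-\mathbb E\zeta_i)|\le\sqrt{2vt}+ct$ with probability at least $1-2e^{-t}$.

**Lemma 2.** *Let $u\in C(X)$, and let $\xi_i$ be a function of $z_i$ with $|\xi_i|\lesssim1+|y_i|$. With probability at least $1-2e^{-t}$,*

$$\Big|\frac1n\sum_{i\in I}\big(u(x_i)\xi_i-\mathbb E\,u(x_i)\xi_i\big)\Big|\lesssim\|u\|_\nu\sqrt{\frac tn}+\|u\|_\infty\frac tn .$$

*Proof.* By (4) there is a constant $c_1$ with $\mathbb E(|\xi_i|^\ell\mid x_i)\le\ell!\,c_1^\ell$ for all $\ell\ge2$. Therefore $\sum_i\mathbb E|u(x_i)\xi_i|^\ell\le\ell!\,c_1^\ell\|u\|_\infty^{\ell-2}\,n\|u\|_\nu^2$, and Bernstein's inequality applies. ∎

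The next bound serves for Theorem 1. We allow weights, as in Barron's complexity regularization [16].

**Proposition 3.** *Let $I=\{i:m/2<i\le m\}$. Let $\mathcal F\subset C^{s/2}(X)$ be a countable set of functions bounded by $2C_s$, with weights satisfying $\sum_{f\in\mathcal F}e^{-w(f)}\le1$. Put*

$$\Omega(f)=m^{-b}\|f\|_{C^{s/2}}^2+\frac{w(f)}m,\qquad\Gamma=m^{-b}+\frac1m\log\frac4\delta .$$

*There is a constant $c_0$, depending only on $b,C_b,C,M,C_s$, such that with confidence at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\tfrac14\|f-f_\rho\|_\rho^2-c_0(\Omega(f)+\Gamma)\le\mathcal E_I(f)-\mathcal E_I(f_\rho)\le3\|f-f_\rho\|_\rho^2+c_0(\Omega(f)+\Gamma). \tag{14}$$

*Proof.* Let $u=f-f_\rho$, so that $\|u\|_\infty\le3C_s$. Apply Lemma 2 with $\xi_i=f(x_i)+f_\rho(x_i)-2y_i$ and $t=w(f)+\log(4/\delta)$, and take a union bound. With confidence at least $1-\delta$,

$$|S(f)|\le\tfrac14\|u\|_\nu^2+\frac cm\Big(w(f)+\log\frac4\delta\Big)\qquad\text{for all }f\in\mathcal F .$$

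By Proposition 2,

$$|D(f)|\le\tfrac14\|u\|_\nu^2+\frac4n\sum_{i\in I}\|f^{(i)}-f_\rho\|_\infty^2\le\tfrac14\|u\|_\nu^2+cm^{-b}.$$

Up to these additive terms, the quantity (12) thus lies between $\frac12\|u\|_\nu^2$ and $\frac32\|u\|_\nu^2$. Now apply Proposition 1 in both directions, using $\|u\|_{C^{s/2}}\le\|f\|_{C^{s/2}}+2C_s$. ∎

For the ball $B_R$ we use chaining. The self-bounding argument for $S_1$ goes back to Rudelson [17].

**Proposition 4.** *Take $I,\varepsilon,R$ as in Theorem 3(a). Let $t,L\ge1$ and $\lambda=L\varepsilon\sqrt t$. With probability at least $1-4e^{-t}$ we have $S_1+S_2+S_3\lesssim\lambda^2/L$, with a constant independent of $L$ and $t$.*

*Proof.* Since $1/m\le v_b(m)\le1$ and $\chi(m)\le1$, we have $\varepsilon\le1\le R$ and

$$R^2/m\le R^2v_b(m)\le\varepsilon^2 . \tag{15}$$

*Two sums.* Let $J=\lfloor\log_2m\rfloor$, $\eta_j=R2^{-j/r}$ and $q_j=\sqrt{2^j/m}$, so that $\frac12<q_J^2\le1$. We claim that

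$$\Sigma_1:=\sum_{j=0}^J\eta_jq_j\lesssim\varepsilon,\qquad\Sigma_2:=\sum_{j=0}^J\big(\min\{\eta_j,\varepsilon\}q_j+\eta_jq_j^2\big)\lesssim\varepsilon^2 . \tag{16}$$

If $r\ge2$, summation gives $\Sigma_1\lesssim R\chi(m)^{(1+\theta)/(2\theta)}\le R\varepsilon^{1+1/\theta}=\varepsilon^2$, and $\Sigma_2\le2\Sigma_1$.

If $r<2$, then $\Sigma_1\lesssim R/\sqrt m\le\varepsilon$. The terms of $\Sigma_2$ with $q_j\le\varepsilon$ contribute $\lesssim\varepsilon^2+\varepsilon\Sigma_1$. The remaining terms contribute at most

$$2\sum_{q_j>\varepsilon}\eta_jq_j\lesssim R(m\varepsilon^2)^{-1/r}\varepsilon\le\varepsilon^2,$$

where the last step uses $\varepsilon^2\ge m^{-\alpha_1}$. This proves (16).

*The chain.* By (5), $U$ has a net with at most $\exp(2^j)$ elements and radius $\lesssim\eta_j$. For $u\in U$ let $u_j$ be a nearest point of this net, and let $u_{-1}=0$. At level $j\ge0$ there are at most $\exp(2^{j+1})$ pairs $(u_j,u_{j-1})$, and

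$$\|u_j-u_{j-1}\|_\infty\lesssim\eta_j,\qquad\|u_j-u_{j-1}\|_\nu\lesssim\min\{\eta_j,\lambda\}\le L\sqrt t\min\{\eta_j,\varepsilon\}. \tag{17}$$

*The term $S_1$.* Let $A=(\mathbb ES_1^{2t})^{1/(2t)}$, which is finite. By symmetrization [18, Lemma 6.3], $A$ is at most twice the $L^{2t}$ norm of

$$Q=\sup_{u\in U}\Big|\frac1m\sum_i\sigma_iu(x_i)^2\Big|,$$

where the $\sigma_i$ are independent random signs. Condition on the sample and put $\hat\lambda=\sup_{u\in U}\|u\|_{\mathbf x}$. Then $\hat\lambda\le\lambda+\sqrt{S_1}$ and $\|u_j^2-u_{j-1}^2\|_{\mathbf x}\lesssim\eta_j\hat\lambda$.

Let $p=2^{j+1}t\ge2t$. Khintchine's inequality states that $\|\sum_i\sigma_ia_i\|_{L^p}\le(p\sum_ia_i^2)^{1/2}$. Taking a maximum over at most $e^p$ such sums increases this bound by a factor of at most $e$. So level $j$ contributes $\lesssim\sqrt t\,\eta_jq_j\hat\lambda$ to the conditional $L^{2t}$ norm of $Q$. The remainder $u^2-u_J^2$ contributes $\lesssim\eta_J\hat\lambda\lesssim\eta_Jq_J\hat\lambda$.

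By (16), the conditional norm of $Q$ is $\lesssim\sqrt t\,\varepsilon\hat\lambda=\lambda\hat\lambda/L$. Hence $A\lesssim(\lambda/L)(\lambda+\sqrt A)$, which gives $A\lesssim\lambda^2/L$. By Markov's inequality, $S_1\le eA$ except with probability $e^{-2t}\le e^{-t}/2$.

*The term $S_2$.* Let $\xi_i=y_i-f^{(i)}(x_i)$, which has conditional mean zero. Apply Lemma 2 to each difference $u_j-u_{j-1}$, with $2^{j+2}+t\le5\cdot2^jt$ in place of $t$. The total failure probability is at most $2e^{-t}\sum_{j\ge0}\exp(-2^{j+1})<e^{-t}/2$. Lemma 2 also gives $\frac1m\sum_i|\xi_i|\lesssim t$, except with probability $2e^{-t}$. Outside these events, (16) and (17) yield

$$S_2\lesssim Lt\Sigma_2+t\eta_J\lesssim Lt\Sigma_2\lesssim\lambda^2/L .$$

*The term $S_3$.* Its summands lie in $[0,B]$ for some $B\lesssim R^2$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(mS_3/B)\le\exp(2m\,\mathbb ES_3/B)$. Thus $S_3\le2\,\mathbb ES_3+Bt/m$, except with probability $e^{-t}$. Propositions 1 and 2, together with (8) and (13), give

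$$\mathbb ES_3\lesssim\|h_R-f_\rho\|_\nu^2+v_b(m)\lesssim\varepsilon^2+R^2v_b(m).$$

By (15), $S_3\lesssim t\varepsilon^2\le\lambda^2/L$. The failure probabilities add up to at most $4e^{-t}$. ∎

## 5. Approximation Error and Total Error

We need a classical way of deriving entropy bounds from linear approximation (see Lorentz [19]). The proof is included for completeness.

**Lemma 3.** *Let $\mathcal G$ be a subset of the unit ball of $C(X)$ containing $0$, and let $q>0$. Suppose that, for each $0<\eta\le1$, some linear space of bounded functions, of dimension at most $c\eta^{-q}$, approximates every element of $\mathcal G$ uniformly within $\eta$. Then for every $\eta>0$, $\mathcal G$ has an $\eta$-net with at most $\exp(c'\eta^{-q})$ elements, where $c'$ depends only on $c$ and $q$.*

*Proof.* Let $P(\eta)$ be the smallest size of an $\eta$-net, so that $P(\eta)=1$ for $\eta\ge1$. For $\eta<1$, let $V$ be the linear space for accuracy $\eta/4$. Consider points of $\mathcal G$ that lie in one ball of radius $2\eta$ and have mutual distances greater than $\eta$. Their approximants in $V$ have mutual distances in $(\eta/2,9\eta/2]$. Comparing volumes in $V$ shows that there are at most $19^{\dim V}$ of them.

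A maximal family of such points is an $\eta$-net for the part of $\mathcal G$ in that ball. Therefore $\log P(\eta)\le\log P(2\eta)+c(\eta/4)^{-q}\log19$. Iterate and sum the geometric series. ∎

**Proposition 5.** *The space $\mathcal H=\mathcal H(R,\eta,a)$ has the following properties.*

*(i) Every $f\in\mathcal H$ satisfies $\|f\|_\infty\le2C_s$ and $\|f\|_{C^{s/2}}^2\lesssim1+aR$.*

*(ii) Under (9), $\log|\mathcal H|\lesssim(R/\eta)^r+a^{-d/s}$. If $a=C_s$, then $\log|\mathcal H|\lesssim(R/\eta)^r$ without (9).*

*(iii) Some $f_{\mathcal H}\in\mathcal H$ satisfies $\|f_{\mathcal H}-f_\rho\|_\rho\lesssim\min\{a,\ R^{-\theta/(1-\theta)}+\eta\}$, where the second entry is $\infty$ if $R=0$.*

*Proof.* (i) The function $\pi_a(h-g)$ is bounded by $a\le C_s$, and $|\pi_a(h-g)|_s\le C_s(R+1)$. Apply (13) to this function and to $g$.

(ii) By (5), $\log|B_{R,\eta}|\le C_r(2R/\eta)^r$. If $a=C_s$, then $\{0\}$ is an $a$-net of $G$. Under (9), for $0<t\le1$, partition $X$ into at most $C_dt^{-d/s}$ sets of diameter at most $t^{1/s}$. The functions that are constant on these sets approximate $G/C_s$ within $t$. Lemma 3 gives $\log|G_a|\lesssim a^{-d/s}$.

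(iii) Choose $g\in G_a$ with $\|g-f_\rho\|_\infty\le a$. Choose $h\in B_{R,\eta}$ with $\|h-h_R\|_\infty\le\eta$, or $h=0$ if $R=0$. Let $f_{\mathcal H}=g+\pi_a(h-g)$. Then $f_{\mathcal H}(x)$ is the projection of $h(x)$ onto the interval $[g(x)-a,g(x)+a]$, which contains $f_\rho(x)$. Hence $|f_{\mathcal H}-f_\rho|\le\min\{2a,|h-f_\rho|\}$ pointwise, and (8) completes the proof. ∎

With $\varepsilon=m^{-\kappa/2}$, $R=\varepsilon^{1-1/\theta}$ and $W=m\varepsilon^2\ge1$, comparing powers of $m$ gives

$$\begin{aligned}\kappa\le\alpha_0&\iff W^{-\tau}\le\varepsilon,\\ \kappa\le\alpha_1&\iff(R/\varepsilon)^r\le W,\\ \kappa\le\alpha_2&\iff W^{-\tau}Rm^{-b}\le\varepsilon^2 .\end{aligned} \tag{18}$$

These equivalences also hold with the inequalities reversed.

**Proof of Theorem 1.** Apply Proposition 3 to $\mathcal F=\mathcal H$ with $w=\log|\mathcal H|$. Since $\mathcal E_I(f_{\mathbf z})\le\mathcal E_I(f_{\mathcal H})$, (14) and Proposition 5(i) give, with confidence at least $1-\delta$,

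$$\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\|f_{\mathcal H}-f_\rho\|_\rho^2+\frac{\log|\mathcal H|}m+(1+aR)m^{-b}+\frac1m\log\frac4\delta . \tag{19}$$

In both cases of (11), the first term is $\lesssim\varepsilon^2$ by Proposition 5(iii). Also $m^{-b}\le\varepsilon^2$ and $1/m\le\varepsilon^2$.

If $\kappa\le\alpha_0$, then $\tau>0$ and the radius is $0$. By (18), $\log|\mathcal H|\lesssim\varepsilon^{-1/\tau}\le W$.

If $\kappa>\alpha_0$, then (10) forces $\kappa\le\min\{\alpha_1,\alpha_2\}$. Here $a=C_sW^{-\tau}$, so (18) gives $\log|\mathcal H|\lesssim W$ and $aRm^{-b}\lesssim\varepsilon^2$.

In either case the right side of (19) is $\lesssim\varepsilon^2\log(4/\delta)$, and the theorem follows from (1). ∎

**Proof of Theorem 3(a).** In Proposition 4, take $t=\log(4/\delta)$ and a constant $L$ so large that $S_1+4S_2+4S_3<\lambda^2$ on the stated event. Lemma 1 gives $\|f_{\mathbf z}-h_R\|_\nu\le\lambda$. By Proposition 1, (13), (8) and (15),

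$$\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\lambda^2+R^2v_b(m)+\varepsilon^2\lesssim\varepsilon^2\log\frac4\delta .\qquad∎$$

A regularized version needs no knowledge of $\theta$, $r$ or $d$. For integers $j,k,l\ge0$, let $\mathcal H_{jkl}=\mathcal H(2^j-1,2^{-k},C_s2^{-l})$. Let $\mathcal F$ be the union of these spaces, and put

$$w(f)=\min\{\log|\mathcal H_{jkl}|+j+k+l+3:\ f\in\mathcal H_{jkl}\}.$$

**Corollary 1.** *With $I,c_0,\Omega$ as in Proposition 3, a minimizer $\hat f$ of $\mathcal E_I+c_0\Omega$ over $\mathcal F$ satisfies the bound of Theorem 1.*

*Proof.* We have $\sum_fe^{-w(f)}\le(e-1)^{-3}<1$. Only finitely many $f$ have $w(f)$ below a given level, so a minimizer exists. By (14), with confidence at least $1-\delta$,

$$\tfrac14\|\hat f-f_\rho\|_\rho^2\le3\|f-f_\rho\|_\rho^2+2c_0(\Omega(f)+\Gamma)\qquad\text{for all }f\in\mathcal F .$$

Round the three parameters in (11) up to the grid, and take $f=f_{\mathcal H_{jkl}}$. Each parameter grows by a factor of at most 3, so the estimates in the proof of Theorem 1 remain valid. The extra term is $(j+k+l+3)/m\lesssim(\log m)/m\lesssim m^{-\kappa}$. ∎

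## 6. Lower Bounds

The main construction places all the samples at zeros of a steep function in $H$. Each test point is displaced slightly from such a zero, to the side on which a fixed multiple of that function equals $f_\rho$. Condition (7) then holds whatever signs $f_\rho$ takes at the sampled points, so it does not help to estimate them. We conclude by Assouad's method [20].

**Proof of Theorem 2.**

*The space $H$.* For $k\ge0$, divide $X$ into $2^{kd}$ cubes of side $2^{-k}$, with centers $c_{kj}$. Writing $x^1$ for the first coordinate of $x$, define

$$\psi_{kj}(x)=\min\{1,(2-2^{k+2}|x-c_{kj}|)_+\},\qquad\phi_l(x)=2^{-ls}\sin(2^{l-1}\pi x^1),\quad l\ge1 .$$

The function $\psi_{kj}$ equals 1 within distance $2^{-k-2}$ of $c_{kj}$, and vanishes at distance $2^{-k-1}$ or more. For signs $\omega_j=\pm1$, the sum $\Psi_{k\omega}=\sum_j\omega_j\psi_{kj}$ vanishes at $0$, is bounded by 1 and is $2^{k+2}$-Lipschitz. Since $\min\{1,t\}\le t^s$, we get $\|\Psi_{k\omega}\|_{C^s}\le5\cdot2^{ks}$. In the same way, $\|\phi_l\|_{C^s}\le3$.

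For $n\ge0$, let $V_n$ be spanned by the $\psi_{kj}$ with $k\le n$ and the $\phi_l$ with $ls\le nd/r$. Let $H$ consist of the functions for which

$$\|f\|_H=\max\Big\{\|f\|_{C^s},\ \sup_{n\ge0}\,2^{nd/r}\min_{v\in V_n}\|f-v\|_\infty\Big\}<\infty .$$

This norm dominates the norm of $C^s(X)$ and is a supremum of continuous seminorms on that space, so $H$ is complete. Since $\dim V_n\lesssim2^{nd}$, Lemma 3 gives (5). Using the approximant $v=0$ whenever a function is not in $V_n$, we obtain

$$\|\phi_l\|_H\le3,\qquad\|\Psi_{k\omega}\|_H\le\max\{5\cdot2^{ks},\ 2^{kd/r}\}. \tag{20}$$

*The distributions.* Let $\varepsilon,R,W$ be as in (18). Below we choose $k\ge0$, $a\le2^{-ks}$, $\mu\le1$ and $0\le\beta\le2^{-k-2}$, always with $\mu a^2=\varepsilon^2$. Write $N=2^{kd}$ and $c_j=c_{kj}$. Let $e_1$ be the first unit vector and $\delta_x$ the unit mass at $x$. For $\omega\in\{\pm1\}^N$ and $\sigma\in\{\pm1\}$, set

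$$f_\rho=a\Psi_{k\omega},\qquad\rho_X=(1-\mu)\delta_0+\frac\mu N\sum_{j=1}^N\delta_{c_j+\sigma\omega_j\beta e_1}.$$

All conditional distributions are normal with mean $f_\rho(x)$ and variance 1. For $i>m$ let $\rho_X^{(i)}=\rho_X$. For $i\le m$ let $\rho_X^{(i)}=\nu$, a measure that will not depend on $(\omega,\sigma)$.

Conditions (3) and (6) then hold. So does (4), because $\mathbb E(e^{|y|}\mid x)\le2e^{3/2}<9$. For (2) it suffices that $|\int f\,d(\nu-\rho_X)|\le m^{-b}|f|_s$ for all $f\in C^s(X)$. For (7) it suffices to find $h\in H$ with $h=f_\rho$ on the support of $\rho_X$ and $\|h\|_H\le24R$. Indeed, $\|f_\rho\|_\rho=\varepsilon$, so this gives

$$K(f_\rho,t)\le\min\{\varepsilon,24Rt\}\le24\,\varepsilon^{1-\theta}R^\theta t^\theta=24\,t^\theta .$$

*Case 1: $\kappa=b$.* Take $k=0$, $a=1$, $\mu=m^{-b}$, $\beta=0$ and $\nu=\delta_0$. A mass $m^{-b}$ is moved by a distance less than 1, so (2) holds. The function $h=\omega_12^s\phi_1$ has the required values, and $\|h\|_H\le6$.

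In the other two cases, let $k$ be the largest integer with $2^{kd}\le W$, and let

$$\nu=(1-\mu)\delta_0+\frac\mu N\sum_{j=1}^N\delta_{c_j}.$$

In both cases $\kappa\ge\alpha_0$, so (18) gives $\varepsilon\le W^{-\tau}\le2^{-ks}$.

*Case 2: $\kappa=\max\{\alpha_0,\alpha_1\}$.* Take $a=\varepsilon$, $\mu=1$ and $\beta=0$, so that $\nu=\rho_X$. By (20) and (18), $h=f_\rho$ satisfies $\|h\|_H\le\max\{5,\varepsilon W^{1/r}\}\le5R$.

*Case 3: $\kappa=\max\{\alpha_0,\alpha_2\}$.* Take $a=2^{-ks}$ and $\mu=\varepsilon^2/a^2$. Let $l$ be the least integer with $l\ge k+3$ and $a2^{ls}\ge R$, and let $\beta=2^{-l}$. Minimality and $R\ge1$ give $a2^{ls}\le8R$. Condition (2) holds because, by (18),

$$\mu\beta^s\le\frac{\varepsilon^2}{aR}\le\frac{\varepsilon^2W^\tau}R\le m^{-b}.$$

Since $l\ge k+3$, each $2^{l-1}\pi c_j^1$ is a multiple of $2\pi$. Hence $h=\sigma a2^{ls}\phi_l$ takes the value $a\omega_j$ at $c_j+\sigma\omega_j\beta e_1$. It also vanishes at $0$, so it equals $f_\rho$ on the support of $\rho_X$. By (20), $\|h\|_H\le24R$.

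*The risk.* The law $P_\omega$ of the sample does not depend on $\sigma$. Put

$$T_j=\tfrac12\big(\hat f(c_j+\beta e_1)+\hat f(c_j-\beta e_1)\big).$$

By convexity, the average of $\|\hat f-f_\rho\|_\rho^2$ over $\sigma=\pm1$ is at least $\frac\mu N\sum_j(T_j-a\omega_j)^2$.

Suppose that $\omega$ and $\omega'$ differ only in coordinate $j$. The Kullback–Leibler divergence $\mathrm{KL}(P_\omega,P_{\omega'})$ is $0$ in Case 1. In Cases 2 and 3 it equals $2m\mu a^2/N=2W/N\le2^{d+1}$. We use the inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [20, Lemma 2.6]. Since $(T-a)^2+(T+a)^2\ge2a^2$, it yields

$$\tfrac12\big[\mathbb E_\omega(T_j-a\omega_j)^2+\mathbb E_{\omega'}(T_j-a\omega'_j)^2\big]\ge\tfrac12a^2\exp(-2^{d+1}).$$

The risk averaged over all $(\omega,\sigma)$ is therefore at least $\frac12\exp(-2^{d+1})\mu a^2$. Since $\mu a^2=m^{-\kappa}$, some $(\omega,\sigma)$ gives the claimed bound. ∎

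**Remark 2.** Cases 1 and 3 use only $\sup_l\|\phi_l\|_H<\infty$. With other constants, they apply to any space with this property, for example the space of additive $C^s$ functions on $[0,1]^d$.

**Proof of Theorem 3(b).** Write $v=v_b(m)$ and $p=\sqrt v/2\le1/2$. Let

$$\rho_X=\delta_p,\qquad\rho_X^{(i)}=(1-i^{-b})\delta_p+i^{-b}\delta_1,\qquad y=f_\rho(x)=p^\theta(1-x).$$

Conditions (2)–(6) hold with constants independent of $m$. With $a=f_\rho(p)\le p^\theta$, we have $K(f_\rho,t)\le\min\{a,ta/p\}\le t^\theta$, so (7) holds as well.

Let $n_1$ be the number of samples at $x=1$. Then $\mathbb En_1=mv\ge1$ and $\mathbb En_1^2\le2(mv)^2$. By the Paley–Zygmund inequality, $n_1\ge mv/2$ with probability at least $1/8$. On this event, for every $R$, ERM returns $f_{\mathbf z}(x)=cx$ with

$$c=\min\Big\{R,\ \frac{(m-n_1)pa}{(m-n_1)p^2+n_1}\Big\}.$$

Thus $cp\le amp^2/n_1\le a/2$, and

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\ge a^2/4\ge p^{2\theta}/16\ge v^\theta/64 .\qquad∎$$

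## 7. Summary and Future Work

For unbounded outputs and polynomially converging distributions, the minimax exponent is (10). Band clipping attains it by reducing the drift error to $(1+aR)m^{-b}$, at a cost of $a^{-d/s}/m$ in sample error. ERM over a ball of $H$ is faster than was previously known, but it is not minimax optimal in general.

Several questions remain open. Theorem 2 is a worst-case statement, and particular spaces $H$ may admit faster rates. We have not shown that Theorem 3(a) is sharp for $r\ge2$. The optimal algorithms search over large nets and use the value of $b$, so efficient versions and adaptation to $b$ would be of interest. Dependent sampling is also not treated here.
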